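# Gradient-free merit functions: Generic local uniqueness and sharp derivative bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** PANOC-lite minimizes $f+g$ on $\mathbb R^n$, with $f$ smooth and $g$ convex, by backtracking on the gradient-free merit function $(f+g)\circ\operatorname{prox}_{\gamma g}$. We prove that, locally and generically, there is no other choice. Consider any merit function that is continuous in $f$ and in the point, is minimized at the solution throughout an open class of $C^2$ problems with a stable solution, and is computed from finitely many values of $f$. For an open dense set of $f$, it is a nondecreasing function of the PANOC-lite merit function near the solution. When the proximal map is locally a projection onto an affine subspace of codimension $m$, making the solution the unique minimizer takes at least $\min\{m,n-m+1\}$ directional derivatives per evaluation, however many function values are used. This number is attained for strongly convex problems with linear equality constraints. For strongly convex $f$ and $0<m<n$, the same lower bound holds for continuous Lyapunov functions of Douglas–Rachford splitting whose minimizers yield solutions.

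## I. Introduction

### A. Problem statement and motivation

We study merit functions for

$$\operatorname*{minimize}_{x\in\mathbb R^n}\quad \varphi_f(x):=f(x)+g(x),\tag{P}$$

where $g$ is known and $f$ is accessed through an oracle. Fix any $\gamma>0$ and write

$$\hat z:=\operatorname{prox}_{\gamma g}(z),\qquad \psi_f(z):=\varphi_f(\hat z),\qquad R_f(z):=\nabla f(\hat z)+\tfrac1\gamma(z-\hat z).$$

Here $R_f$ is the normal residual [14]. Its zeros are the points $x-\gamma\nabla f(x)$ with $x$ stationary for (P). The function $f$ ranges over a subset $\mathcal F$ of the Banach space $E$ of $C^2$ functions with bounded Hessian.

**Assumption I.** The following hold:

1. $g$ is proper, lsc and convex;
2. $\mathcal F\subseteq E$ and $U\subseteq\mathbb R^n$ are nonempty and open;
3. for each $f\in\mathcal F$, the residual $R_f$ has exactly one zero $z_f$ in $U$, which depends continuously on $f$ and minimizes $\psi_f$ over $U$.

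We set $x_f:=\hat z_f$. The assumption covers strongly convex problems, as well as nonconvex problems near a regular local minimizer (Remark 3).

Newton-type methods for (P) are commonly globalized with the forward-backward envelope [2]–[4], or with $\psi_f$ plus a multiple of $\|R_f\|^2$ [5]. Both need a gradient at each trial point. The Douglas–Rachford envelope [6] needs $\operatorname{prox}_{\gamma f}$ instead. Bodard, Pas, Themelis and Patrinos [1] showed that $\psi_f$ alone is enough, so that backtracking costs only one value of $f$ and one proximal step. (The function $\psi_f$ had appeared in the trust-region ratio of Pieper [7]; see [5, §3.2].)

The saving has a price. The function $\psi_f$ is constant on the fiber $x_f+\gamma\partial g(x_f)$, so it does not isolate $z_f$ when $g$ is nonsmooth at $x_f$. Accordingly, PANOC-lite measures decrease with one residual and computes directions with another. It also uses the two-gradient update of ZeroFPR [4] in place of the one-gradient update of PANOC [3].

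Could a better gradient-free merit function, perhaps with many more function values, remove this flatness? Could the idea be carried over to other splitting methods?

### B. Contributions

We answer both questions for merit functions that are continuous in $(f,z)$ and work on the whole open class $\mathcal F$.

- **Uniqueness (Theorem 7).** For $f$ in an open dense subset of $\mathcal F$, a merit function computed from finitely many values equals $\theta\circ\psi_f$ near $z_f$, with $\theta$ nondecreasing. The values may be chosen adaptively, and their number need not be bounded. Neither the genericity nor the locality can be dropped (§IV-B).
- **The cost of isolating the solution (Theorem 10).** If $\operatorname{prox}_{\gamma g}$ is locally an affine projection of codimension $m$, this takes at least $\min\{m,n-m+1\}$ directional derivatives. The bound is exact for strongly convex problems with linear equality constraints (§IV-A).
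- **No extension to Douglas–Rachford splitting (Corollary 11).** In the same setting, with $f$ strongly convex and $0<m<n$, a Lyapunov function with fewer derivatives has a global minimizer at which both primal iterates are nonoptimal.

Earlier necessary conditions for exactness concern penalties of a prescribed form [9] or test a given function [10]. We know of no earlier uniqueness theorem or derivative count for merit functions of unrestricted form. Two ideas in the proofs are borrowed. Hiding a perturbation from an oracle is classical [12]. Deducing uniqueness from optimality inequalities along a path of problems is the idea behind Holmström's characterization of Groves mechanisms [11].

### C. Notation

The norm on $E$ is $\|f\|_E=|f(0)|+\|\nabla f(0)\|+L_f$, where $L_f=\sup_x\|\nabla^2f(x)\|$. We write $\mathbb B(x,\rho)$ for an open ball. Matrix norms are spectral, and $G$ always denotes a symmetric matrix. For $0<\mu<L$, the set $\mathcal F_{\mu,L}$ is the interior in $E$ of the set of $\mu$-strongly convex, $L$-smooth functions. A *strongly convex class* is a nonempty open $\mathcal F\subseteq\mathcal F_{\mu,L}$, taken with $U=\mathbb R^n$.

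## II. Merit functions and their oracles

### A. Background and preliminaries

**Definition 1 (Merit function).** A *merit function* is a continuous map $\Psi:\mathcal F\times U\to\mathbb R$ such that $z_f$ minimizes $\Psi(f,\cdot)$ for every $f\in\mathcal F$. It is *strict* if $z_f$ is always the only minimizer.

This is a weak requirement. If an iteration converges to $z_f$ from every point of $U$, then any continuous $\Psi$ that never increases along it is a merit function. No sufficient decrease condition is assumed.

**Definition 2 (Oracle cost).** We say that $\Psi$ *uses at most $q$ directional derivatives* if, for every $(f,z)$, there are a finite set $S\subset\mathbb R^n$ and pairs $(p_1,a_1),\dots,(p_q,a_q)$ such that $\Psi(h,z)=\Psi(f,z)$ for all $h\in\mathcal F$ with

$$h=f\ \text{ on }S,\qquad \langle\nabla h(p_i)-\nabla f(p_i),a_i\rangle=0\quad(i=1,\dots,q).$$

If $q=0$, we call $\Psi$ *gradient-free*.

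The definition covers every deterministic procedure that halts after finitely many adaptive queries, at most $q$ of which are directional derivatives. The procedure may use $g$, $\gamma$ and $\mathcal F$ without restriction. For instance, $\psi_f(z)$ is gradient-free, while the merit function of [5] is strict with $q=n$.

**Remark 3 (Instances of Assumption I).** Every strongly convex class qualifies, since $\mu\|x_h-x_f\|\le\|\nabla(h-f)(x_f)\|$.

So does a small neighborhood of a possibly nonconvex $f_0\in E$, in the following situation. Let $x^\star$ be a strict local minimizer of $\varphi_{f_0}$, and suppose that $\|R_{f_0}(z)-R_{f_0}(z')\|\ge c\|z-z'\|$ near $z^\star=x^\star-\gamma\nabla f_0(x^\star)$, for some $c>0$. Take $U=\mathbb B(z^\star,\delta)$ with $\delta$ small. For $f$ near $f_0$, the same inequality holds for $R_f$ with constant $c/2$. This gives uniqueness and continuity of the zero. A minimizer of $\varphi_f$ over the closure of $\mathbb B(x^\star,\delta)$ tends to $x^\star$ as $f\to f_0$. It is therefore stationary and yields the required zero $z_f\in U$.

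The next estimate is a two-point relative of [1, Lem. A.1]. In particular, it shows that $\psi_f$ is continuous.

**Lemma 4 (Quadratic remainder).** *Let $f\in E$ and let $g$ be proper, lsc and convex. Then*

$$D_f(z,z'):=\psi_f(z)-\psi_f(z')-\langle R_f(z'),\hat z-\hat z'\rangle$$

*satisfies $|D_f(z,z')|\le C_f\|z-z'\|^2$, where $C_f=L_f/2+1/\gamma$.*

*Proof.* Put $y=(z-\hat z)/\gamma\in\partial g(\hat z)$, and define $y'$ likewise. Both $\operatorname{prox}_{\gamma g}$ and $\mathrm{id}-\operatorname{prox}_{\gamma g}$ are nonexpansive, so

$$0\le g(\hat z)-g(\hat z')-\langle y',\hat z-\hat z'\rangle\le\langle y-y',\hat z-\hat z'\rangle\le\tfrac1\gamma\|z-z'\|^2.$$

Add the first-order Taylor remainder of $f$ at $\hat z'$, whose absolute value is at most $\frac{L_f}2\|z-z'\|^2$. ∎

### B. A local model and its properties

Throughout this subsection, Assumption I holds and $\Psi$ is a merit function using at most $q\le n$ directional derivatives.

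The query points may come arbitrarily close to $x_f$ as $f$ varies. We first show that, generically, the perturbations that $\Psi$ cannot detect still have a locally uniform radius. For $\rho>0$, let $\mathcal A_\rho$ consist of those $f\in\mathcal F$ for which there is a $q$-dimensional subspace $W$ such that

$$\Psi(f+e,z_f)=\Psi(f,z_f)\tag{1}$$

for every *admissible* $e$. By this we mean that

$$f+e\in\mathcal F,\qquad \operatorname{supp}e\subset\mathbb B(x_f,\rho),\qquad e(x_f)=0,\qquad \nabla e(x_f)\perp W.$$

**Lemma 5 (Uniform radius).** *The set $\mathcal F_\Psi:=\bigcup_{\rho>0}\operatorname{int}\mathcal A_\rho$ is open and dense in $\mathcal F$.*

*Proof.* Every $f$ lies in $\mathcal A_{1/j}$ for some integer $j$. Indeed, apply Definition 2 at $(f,z_f)$ and choose the ball to contain no query point other than $x_f$. Then let $W$ contain those $a_i$ for which $p_i=x_f$.

By Baire's theorem, applied to each nonempty open subset of $\mathcal F$, it now suffices to show that $\mathcal A_\rho$ is closed in $\mathcal F$.

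Let $f_j\in\mathcal A_\rho$ converge to $f\in\mathcal F$, and put $x_j=x_{f_j}$, so that $x_j\to x_f$. Along a subsequence, the orthogonal projectors $\Pi_j$ onto the associated subspaces $W_j$ converge to the projector onto a $q$-dimensional subspace $W$. Let $e$ be admissible for $(f,W)$. Take a smooth $\chi$ that equals $1$ near $x_f$ and has compact support in $\mathbb B(x_f,\rho)$. Define

$$e_j:=e-\chi\cdot\big(e(x_j)+\langle\Pi_j\nabla e(x_j),\,\cdot-x_j\rangle\big).$$

Then $e_j\to e$ in $E$, and $e_j$ is admissible for $(f_j,W_j)$ when $j$ is large. Hence $\Psi(f_j+e_j,z_{f_j})=\Psi(f_j,z_{f_j})$. Passing to the limit gives (1). ∎

Now fix $f\in\operatorname{int}\mathcal A_\rho$. Fix also a smooth $\chi$ with $\chi=1$ on $\mathbb B(x_f,\rho/4)$ and $\operatorname{supp}\chi\subset\mathbb B(x_f,\rho/2)$. The following perturbation turns a nearby point $z$ into the solution, with optimal value $s$:

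$$h_{z,s,G}(x):=f(x)+\chi(x)\Big[s-\psi_f(z)-\langle R_f(z),x-\hat z\rangle+\tfrac12\langle G(x-\hat z),x-\hat z\rangle\Big].$$

It depends continuously on $(z,s,G)$ and equals $f$ at $(z_f,\psi_f(z_f),0)$. We may therefore choose $\eta>0$, an open interval $I$, and a ball $B=\mathbb B(z_f,\delta)\subseteq U$ such that

$$\psi_f(B)\subset I,\qquad h_{z,s,G}\in\mathcal A_\rho\quad\text{for all }(z,s)\in B\times I,\ \|G\|\le\eta.$$

The radius $\delta\le\rho/4$ can be taken as small as we wish. On $B\times I$, define the continuous function

$$V(z,s):=\Psi(h_{z,s,0},z).$$

Let $W(z,s)$ be a subspace that witnesses $h_{z,s,0}\in\mathcal A_\rho$.

**Lemma 6 (Local model).**

1. *Let $z,z'\in B$, $s'\in I$, $\|G\|\le\eta$ and $h=h_{z',s',G}$. Then $z_h=z'$ and*

$$\begin{aligned}R_h(z)&=R_f(z)-R_f(z')+G(\hat z-\hat z'),\\ \psi_h(z)&=s'+D_f(z,z')+\tfrac12\langle G(\hat z-\hat z'),\hat z-\hat z'\rangle.\end{aligned}\tag{2}$$

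2. *Let $z\in B$, and let $h\in\mathcal F$ satisfy $\operatorname{supp}(h-f)\subseteq\operatorname{supp}\chi$. If $s:=\psi_h(z)\in I$ and $R_h(z)\perp W(z,s)$, then*

$$\Psi(h,z)=V(z,s).\tag{3}$$

*Proof.* By nonexpansiveness, $\chi=1$ near $\hat z$ for every $z\in B$. Substitution then gives (2). In particular $R_h(z')=0$, so $z_h=z'$.

For the second claim, put $e=h-h_{z,s,0}$. Then $e(\hat z)=0$ and $\nabla e(\hat z)=R_h(z)$. Moreover, $\operatorname{supp}e\subset\mathbb B(x_f,\rho/2)\subset\mathbb B(\hat z,\rho)$. Apply (1) to $h_{z,s,0}$, whose solution is $z$. ∎

## III. Lower bounds

### A. Uniqueness of the gradient-free merit function

When $q=0$, the orthogonality condition in Lemma 6 is vacuous. Thus $\Psi$ sees only the point $z$ and the value $\psi_h(z)$. Minimality at the solution then eliminates the explicit dependence on $z$.

**Theorem 7 (Generic local uniqueness).** *Let Assumption I hold and let $\Psi$ be a gradient-free merit function. For every $f$ in the open dense set $\mathcal F_\Psi\subseteq\mathcal F$, there are a ball $B$ centered at $z_f$ and a continuous nondecreasing function $\theta$ such that*

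$$\Psi(f,z)=\theta\big(\psi_f(z)\big)\qquad\text{for all }z\in B.$$

*Proof.* Let $z,z'\in B$, and suppose that $s'$ and $s'+D_f(z,z')$ both lie in $I$. The point $z'$ minimizes $\Psi(h,\cdot)$ for $h=h_{z',s',0}$. By (2) and (3),

$$V(z',s')=\Psi(h,z')\le\Psi(h,z)=V\big(z,\,s'+D_f(z,z')\big).\tag{4}$$

Given $(z,s)$ and $z'=z+td$, take $s'=s-D_f(z,z')$. Lemma 4 gives $|s'-s|\le C_f\|d\|^2t^2$, so Lemma A.1 in the appendix applies to every direction $d$. Hence $V(z,s)=\theta(s)$ for a continuous function $\theta$ on $I$. Equation (3) with $h=f$ is then the claimed identity.

It remains to check monotonicity. If $\psi_f$ is constant on $B$, replace $\theta$ by a constant. Otherwise, the values $D_f(z,z_f)=\psi_f(z)-\psi_f(z_f)$, for $z\in B$, cover an interval $[0,\varepsilon_0]$ with $\varepsilon_0>0$. Taking $z'=z_f$ in (4) gives $\theta(s)\le\theta(s+\varepsilon)$ whenever $\varepsilon\in[0,\varepsilon_0]$ and $s,s+\varepsilon\in I$. So $\theta$ is nondecreasing. ∎

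If all query points other than $\hat z$ stay a fixed distance from $\hat z$, then $\mathcal F_\Psi=\mathcal F$ and there are no exceptional $f$. This covers finite differences with a fixed stencil, however fine.

**Corollary 8 (Consequences for linesearch methods).** *Let $\mathcal F$ be a strongly convex class and $\Psi$ a gradient-free merit function. Let $f\in\mathcal F_\Psi$ satisfy $0<\dim\partial g(x_f)<n$. Then:*

1. *near $z_f$, every step that strictly decreases $\Psi(f,\cdot)$ strictly decreases $\psi_f$;*
2. *$\Psi(f,\cdot)$ has minimizers with $R_f\neq0$ arbitrarily close to $z_f$, so no update can always decrease it by a positive multiple of $\|R_f\|^2$;*
3. *there are points $z^k\to z_f$ with $\hat z^k\ne x_f$, and directions $d^k$, such that*

$$\|z^k+d^k-z_f\|\le\|z^k-z_f\|^2\qquad\text{but}\qquad\Psi(f,z^k+d^k)\ge\Psi(f,z^k).$$

*Proof.* The first claim is immediate from Theorem 7. The fiber $\Phi=x_f+\gamma\partial g(x_f)$ is convex, contains $z_f$, and is not a singleton. It therefore contains points $a^k\to z_f$ with $a^k\neq z_f$. These satisfy $\psi_f(a^k)=\psi_f(z_f)$ and $R_f(a^k)\ne0$, which proves the second claim.

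Since $\Phi$ has empty interior, we can pick $b^k\notin\Phi$ with $\|b^k-z_f\|\le\frac14\|a^k-z_f\|^2$. Strong convexity gives $\psi_f(b^k)>\psi_f(a^k)$. Now pick $z^k\notin\Phi$ so close to $a^k$ that $\psi_f(z^k)<\psi_f(b^k)$ and $\|z^k-a^k\|\le\frac12\|a^k-z_f\|$. Set $d^k=b^k-z^k$ and apply Theorem 7 for large $k$. ∎

So the decrease test of [1] cannot be stated with the normal residual, whichever gradient-free merit function is used. Nor can the unit-step guarantee [1, Thm. 10] be transferred to directions taken from the current iterate, as in PANOC. The second obstruction concerns step acceptance only, as the next remark shows.

**Remark 9 (The rate survives with one gradient).** Let $f\in\mathcal F_{\mu,L}$, $\gamma<2/L$, and $0<\sigma<c:=\gamma(2-\gamma L)/2$. Put $\bar z=\hat z-\gamma\nabla f(\hat z)$ and $r=(\hat z-\operatorname{prox}_{\gamma g}(\bar z))/\gamma$, and suppose that $r\neq0$. Backtrack from $\tau=1$ along

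$$z^+=(1-\tau)\bar z+\tau(z+d)$$

until $\psi_f(z^+)\le\psi_f(z)-\sigma\|r\|^2$. The single gradient $\nabla f(\hat z)$ supplies $\bar z$, $r$ and $R_f(z)$.

By [1, Lem. 2], we have $c\|r\|^2\le\psi_f(z)-\psi_f(\bar z)\le\psi_f(z)-\psi_f(z_f)$. Backtracking therefore terminates. If $\tau=1$ is rejected, then

$$\big(1-\tfrac\sigma c\big)\tfrac\mu2\|\hat z-x_f\|^2\le\psi_f(z+d)-\psi_f(z_f)\le C_f\|z+d-z_f\|^2.$$

Also $\|\bar z-z_f\|\le\|\hat z-x_f\|$. Whether or not the unit step is accepted, it follows that $\|z^+-z_f\|\le K\|z+d-z_f\|$, with $K$ independent of $z$ and $d$. Superlinear directions thus still give a superlinear rate.

### B. How many derivatives are needed

We now allow $q>0$. The queried directions may depend discontinuously on $f$ and $z$.

**Assumption II.** For some $f_0\in\mathcal F$, the map $\operatorname{prox}_{\gamma g}$ is affine on a ball $U_0\subseteq U$ around $z_{f_0}$. Its Jacobian there is an orthogonal projector $P$ whose kernel $N$ has dimension $m$.

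This holds for $m$ independent linear equality constraints. It also holds for bound constraints and for the $\ell_1$ norm at a strictly complementary solution with $m$ active coordinates.

**Theorem 10 (Derivative lower bound).** *Let Assumptions I and II hold. Let $\Psi$ be a merit function using at most $q$ directional derivatives, where*

$$q<\min\{m,\ n-m+1\}.$$

*Then there are $h\in\mathcal F$ and $z\ne z_h$ such that $\hat z=x_h$ and $z$ minimizes $\Psi(h,\cdot)$. In particular, $\Psi$ is not strict.*

*Proof.* **Step 1: reduction to a locally quadratic function.** By Lemma 5, there is $f\in\mathcal F_\Psi$ with $z_f\in U_0$. Let $Q$ be the second-order Taylor polynomial of $f$ at $x_f$. Let $\zeta$ be smooth, compactly supported, and equal to $1$ near $0$. As $\varepsilon\to0$, the functions

$$f+\zeta\big((\cdot-x_f)/\varepsilon\big)\,(Q-f)$$

converge to $f$ in $E$, and they have the same solution $z_f$. Since $\mathcal F_\Psi$ is open, we may assume that $f$ is quadratic near $x_f$, with Hessian $H$.

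Use the local model with $\delta$ so small that $B\subseteq U_0$ and $f$ is quadratic on $\mathbb B(x_f,\delta)$. Put $J=HP+(\mathrm{id}-P)/\gamma$. For $z,z+d\in B$ and $h=h_{z+d,s',G}$, equation (2) and Lemma 4 give

$$R_h(z)=-(J+GP)d,\qquad |\psi_h(z)-s'|\le(C_f+\eta/2)\|d\|^2.\tag{5}$$

The difference $\psi_h(z)-s'$ does not depend on $s'$, and it vanishes when $d\in N$.

**Step 2: undetected moves.** For $(z,s)\in B\times I$, define

$$\mathcal K(z,s):=\{d:\ (J+GP)d\perp W(z,s)\text{ for some }G\text{ with }\|G\|\le\eta\}.$$

This set is closed under multiplication by real scalars. Let $d\in\mathcal K(z,s)$, with associated matrix $G$, and suppose that $z+d\in B$. Choose $s'$ so that $h=h_{z+d,s',G}$ has $\psi_h(z)=s$. If $s'\in I$, then (3) applies at both $z+d$ and $z$, and gives

$$V(z+d,s')=\Psi(h,z+d)\le\Psi(h,z)=V(z,s).\tag{6}$$

We claim that $\mathcal K(z,s)$ contains $N$ or has nonempty interior. The subspace $\{d:Jd\perp W(z,s)\}$ lies in $\mathcal K(z,s)$ and has dimension at least $n-q\ge m$. So it either equals $N$ or contains a vector $d_1$ with $Pd_1\neq0$.

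Consider the second case. For any vectors $a\ne0$ and $b$, a multiple of a reflection gives a symmetric $G$ with $Ga=b$ and $\|G\|=\|b\|/\|a\|$. For every $d$ near $d_1$, we can therefore solve $GPd=J(d_1-d)$ with $\|G\|\le\eta$. Then $(J+GP)d=Jd_1\perp W(z,s)$, so $d\in\mathcal K(z,s)$. This proves the claim.

**Step 3: $V$ is locally constant along $N$.** Consider the countable family consisting of one fixed basis of $N$ and all bases of $\mathbb R^n$ with rational entries. By Step 2, each $\mathcal K(z,s)$ contains a member of this family. By Baire's theorem, there is one member $\Delta$ such that

$$Y=\{(z,s):\Delta\subset\mathcal K(z,s)\}$$

is dense in some product $B'\times I'\subseteq B\times I$ of an open ball and an open interval.

By (5) and (6), Lemma A.1 applies on $B'\times I'$ to every $d\in\Delta$. Fix $(z,s)\in B'\times I'$. Since the span of $\Delta$ contains $N$,

$$V(z+d,s)=V(z,s)\qquad\text{for all sufficiently small }d\in N.\tag{7}$$

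**Step 4: a second minimizer.** Since $q<m$, there is a unit vector $d_0\in N\cap W(z,s)^\perp$. Take any $G$ with $\|G\|\le\eta$. Let $d=td_0$ with $t\ne0$ small, and let $h=h_{z+d,s,G}$.

By Step 1, we have $\psi_h(z)=s$ and $R_h(z)=-d/\gamma\perp W(z,s)$. Equations (3) and (7) then give

$$\Psi(h,z)=V(z,s)=V(z+d,s)=\Psi(h,z_h).$$

Finally, $z_h=z+d\neq z$, and $\hat z=x_h$ because $Pd=0$. ∎

For $g=\|\cdot\|_1$ or the indicator of $\mathbb R^n_+$, the class $\mathcal F_{\mu,L}$ satisfies Assumption II for every $m\le n$. A strict merit function on this class therefore needs at least $\lceil n/2\rceil$ directional derivatives.

The extra minimizers in Theorem 10 do not harm the proximal-gradient method, which maps the entire optimal fiber to $z_h$. Douglas–Rachford splitting (DRS) lacks this property. For $\lambda\in(0,2)$, its iteration is

$$u=\operatorname{prox}_{\gamma f}(w),\qquad v=\operatorname{prox}_{\gamma g}(2u-w),\qquad w^+=w+\lambda(v-u).$$

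For proper lsc convex $f$ and $g$ such that $\partial f+\partial g$ has a zero, it converges to a fixed point from every starting point [13]. On a strongly convex class, the only fixed point is $w_f=2x_f-z_f$.

**Corollary 11 (Douglas–Rachford splitting).** *Let $\mathcal F$ be a strongly convex class satisfying Assumption II with $0<m<n$. Let $\Lambda:\mathcal F\times\mathbb R^n\to\mathbb R$ be continuous and nonincreasing along DRS. Suppose that $\Lambda$ uses at most $q<\min\{m,n-m+1\}$ directional derivatives. Then, for some $h\in\mathcal F$, the function $\Lambda(h,\cdot)$ has a global minimizer $w$ at which $u\ne x_h$ and $v\neq x_h$. In particular, $\Lambda(h,\cdot)$ is constant along the entire run started at $w$.*

*Proof.* Convergence of DRS implies that $w_f$ minimizes $\Lambda(f,\cdot)$. Hence $\Psi(f,z):=\Lambda(f,2\hat z-z)$ is a merit function with the same oracle cost. Step 4 above shows that $w=2\hat z-z=w_h+td_0$ minimizes $\Lambda(h,\cdot)$, and it leaves $G$ free.

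Near $x_h$, the function $h$ is quadratic with Hessian $H+G\succ0$. Put $M=(\mathrm{id}+\gamma(H+G))^{-1}$. For small $t$,

$$u=x_h+tMd_0,\qquad 2u-w=z_h+t(2M-\mathrm{id})d_0,\qquad v=x_h+2tPMd_0.$$

As $G$ ranges over a neighborhood of $0$, the matrix $M$ ranges over an open set of symmetric matrices. So $Md_0$ ranges over an open subset of $\mathbb R^n$. Since $P\ne0$, we can choose $G$ with $PMd_0\neq0$, and then choose $t\ne0$ small. ∎

## IV. Examples

In this section, $g$ is the indicator of $\{x:Ax=b\}$, where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $\mathcal F=\mathcal F_{\mu,L}$. Assumption II holds with $P$ the orthogonal projector onto $\ker A$. We write $y=(z-\hat z)/\gamma\in N$.

### A. The derivative bound is attained

**Proposition 12 (Exact count).** *In this setting, the least number of directional derivatives used by a strict merit function is $\min\{m,n-m+1\}$.*

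*Proof.* Theorem 10 gives the lower bound. For the upper bound, define

$$\begin{aligned}\Psi_1(f,z)&=\psi_f(z)+\|(\mathrm{id}-P)R_f(z)\|^2,\\ \Psi_2(f,z)&=\tfrac12\|y\|^2+\langle\nabla f(\hat z),y\rangle+\big(1+\tfrac L\mu\|y\|\big)\|P\nabla f(\hat z)\|.\end{aligned}$$

Both are continuous. They use $m$ and $n-m+1$ directional derivatives, respectively.

The function $\Psi_1(f,\cdot)$ is minimal exactly when $\hat z=x_f$ and $(\mathrm{id}-P)R_f(z)=0$. Since $P\nabla f(x_f)=0$, this means $z=z_f$.

For $\Psi_2$, put $y_f=-\nabla f(x_f)$. Strong convexity on the affine subspace gives $\mu\|\hat z-x_f\|\le\|P\nabla f(\hat z)\|$. Consequently,

$$\langle\nabla f(\hat z),y\rangle\ge-\langle y_f,y\rangle-\tfrac L\mu\|y\|\,\|P\nabla f(\hat z)\|.$$

Since $\Psi_2(f,z_f)=-\frac12\|y_f\|^2$, we obtain

$$\Psi_2(f,z)-\Psi_2(f,z_f)\ge\tfrac12\|y-y_f\|^2+\mu\|\hat z-x_f\|.$$

The right-hand side vanishes only at $z=z_f$. ∎

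The first two terms of $\Psi_2$ are the quadratic scoring rule from forecasting [15].

**Remark 13 (Exact augmented Lagrangians).** Let $\Lambda(f,x,\nu)$ be continuous, and suppose that its unique minimizer is the KKT pair for every $f\in\mathcal F$. Restricting $\Lambda$ to the pairs with $x=\hat z$ and $A^\top\nu=y$ gives a strict merit function. So $\Lambda$ needs at least $\min\{m,n-m+1\}$ directional derivatives. One of the two functions $\Psi_i(f,\operatorname{prox}_{\gamma g}(x)+\gamma A^\top\nu)+\|Ax-b\|^2$ attains this number. In particular, the gradient term in the exact augmented Lagrangian of Di Pillo and Grippo [8] cannot be replaced by finitely many function values.

### B. Genericity and locality are necessary

Fix a unit vector $a\in N$, and put $\alpha=\langle R_f(z),a\rangle$. For $t>0$, the finite-difference estimate

$$\alpha_t:=\frac{f(\hat z+ta)-f(\hat z-ta)}{2t}+\langle y,a\rangle$$

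satisfies $|\alpha_t-\alpha|\le Lt/2$. Choose $t=|\alpha_1|/(2L)$ adaptively, and define

$$\Psi(f,z):=\psi_f(z)+\min\big\{|\alpha_1|,\ \max\{|\alpha_t|-Lt/2,\,0\}\big\}.$$

The added term is taken to be $0$ when $\alpha_1=0$. It is continuous and lies in $[0,|\alpha|]$. Hence $\Psi$ is a gradient-free merit function that uses five values of $f$.

Along the line $z=z_f+\gamma\alpha a$, the function $\psi_f$ is constant. The added term behaves as follows.

- If $f$ is quadratic, then $\alpha_t=\alpha_1=\alpha$, and the added term equals $\frac34|\alpha|$. The conclusion of Theorem 7 thus fails for every quadratic $f$.
- For any $f$, if $|\alpha|>L/2$, then $\alpha_1\neq0$ and $|\alpha_t|-Lt/2\ge|\alpha|/2-L/4>0$. The identity of Theorem 7 thus holds globally for no $f$.

## V. Conclusion

Near the solution of a generic problem, the merit function of PANOC-lite is the only gradient-free one, up to a nondecreasing transformation. Its flatness along the optimal fiber cannot be removed by function values. For strongly convex problems with $m$ linear equality constraints, removing it costs exactly $\min\{m,n-m+1\}$ directional derivatives. For $0<m<n$, the same obstruction rules out a gradient-free counterpart of the Douglas–Rachford envelope.

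These results concern continuous merit functions on open classes of problems. They do not cover acceptance tests that reuse gradients from earlier iterates, or merit functions designed only for quadratic $f$. For the $\ell_1$ norm on $\mathcal F_{\mu,L}$, the exact derivative count lies between $\lceil n/2\rceil$ and $n$ and remains open.

## Appendix

**Lemma A.1.** *Let $B$ be an open ball, $I$ an open interval, and $V:B\times I\to\mathbb R$ continuous. Let $Y$ be dense in $B\times I$, and fix $d\in\mathbb R^n$ and $C\ge0$. Suppose that, whenever $(z,s)\in Y$ and $t\in\mathbb R$ satisfy*

$$z+td\in B,\qquad[s-Ct^2,\,s+Ct^2]\subset I,\tag{8}$$

*there is $s'$ with $|s'-s|\le Ct^2$ and $V(z+td,s')\le V(z,s)$. Then $V(z+td,s)=V(z,s)$ whenever $z,z+td\in B$ and $s\in I$.*

*Proof.* For fixed $t$, condition (8) is open in $(z,s)$. Approximate $(z,s)$ by points of $Y$ and extract a convergent subsequence of the corresponding $s'$. By continuity, the hypothesis then holds at every point of $B\times I$ satisfying (8).

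Now fix $z,z+td\in B$ and $s\in I$. Take an integer $k$ so large that $[s-Ct^2/k,\,s+Ct^2/k]\subset I$. Apply the hypothesis $k$ times with step $t/k$. Each application moves the second argument by at most $Ct^2/k^2$, so (8) holds throughout. We obtain $s_k$ with

$$|s_k-s|\le Ct^2/k,\qquad V(z+td,s_k)\le V(z,s).$$

Letting $k\to\infty$ gives $V(z+td,s)\le V(z,s)$. Exchanging the two endpoints gives equality. ∎
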